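# Optimal Detection of a Weak Swap Angle under Unknown Detuning and Diffusive-to-Ballistic Phase Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating a gate amplifies a small swap angle only if the repetitions are phase matched. We determine, up to absolute constants, how many gate calls are needed to detect a swap angle of size $\epsilon$ when the phase of the swap term advances at an unknown rate in a band of width $W$ and also drifts. We allow every adaptive protocol with ideal control, noiseless ancillas and unlimited depth. The drift is independent of the protocol and obeys a known mean-square bound that grows at least linearly and at most quadratically with the lag. For the bound $(\gamma u)^{2\alpha}$ at lag $u$, with $\frac12\le\alpha\le1$ and $\gamma\le1$, the optimal cost is of order
$$\epsilon^{-1}+W^{1/2}\epsilon^{-3/2}+\gamma^{1-q}(\gamma+W)^{q}\epsilon^{-2},\qquad q=\frac{1+2\alpha}{1+4\alpha}.$$
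When $\epsilon\le\gamma\le W$, searching $n=W/\gamma$ linewidths therefore costs a factor $n^{2/3}$ for a random-walk phase and $n^{3/5}$ for worst-case drift of bounded rate. A polynomial speedup over scanning survives however weak the coupling is, but the Grover scaling $n^{1/2}$ is impossible. The same cost governs estimating an angle in $[\epsilon,2\epsilon]$ to a fixed relative accuracy.

---

Gate calibration relies on coherent amplification. A small unwanted rotation is repeated until it becomes visible [1–3]. For the swap angle $\theta$ of a two-level gate, successive swap amplitudes must have the same phase. Dong, Gross and Niu [1] identified two obstacles: the phase-matching point is unknown, and it drifts. Their quantum signal-processing phase estimation (QSPE) sweeps an interleaved $Z$ rotation and extracts $\theta$ in Fourier space. They prove that their estimator is optimal for their circuits under sampling noise. They leave open optimality over circuits, and optimality against time-dependent errors.

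If the gate is static, additional control removes the first obstacle [3]. The problem is harder when the phase of the swap term itself advances from one gate to the next, as it does for off-resonant errors [4]. The rate of advance is then visible only through the weak coupling that we are trying to find. Allen et al. [5] showed that a perfectly coherent coupling of strength $\epsilon$ in a band of width $W$ can be detected in time $W^{1/2}\epsilon^{-3/2}$, up to logarithms, and that this Grover–Heisenberg limit cannot be beaten. Two recent proposals extend their algorithm to dark-matter fields of finite coherence time, and find that the square-root speedup persists when the sensor is detuned from the whole spectral line [6, 7]. A phase driven by white or $1/f^\beta$ frequency noise produces a line with power-law tails, which no detuning avoids. To our knowledge, the optimal cost was not known for any such noise.

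In this work we determine that cost, with matching upper and lower bounds, for drift ranging from diffusive to ballistic. Throughout, control and ancillas are ideal and the resource is the number of gate calls.

## Results

We first define the gate model and state the optimal cost. We then describe a protocol that attains it and explain why no protocol does better. Finally, we treat specific noise processes and the estimation of $\theta$. Complete proofs are in the Supplementary Information.

### Gate model with unknown detuning and drift

Up to a global phase, the two-level gate of Ref. [1] is
$$U(\theta,\varphi,\chi)=\begin{pmatrix}e^{-i\varphi}\cos\theta&-ie^{i\chi}\sin\theta\\-ie^{-i\chi}\sin\theta&e^{i\varphi}\cos\theta\end{pmatrix}=e^{-i\varphi Z}e^{-i\theta X_w},$$
where $w=e^{i(\varphi+\chi)}$ and $X_w=w|0\rangle\langle1|+\bar w|1\rangle\langle0|$. Call number $t=0,1,\dots$ applies $U(\theta,\varphi_t,\chi_t)$. We write
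$$w_t=e^{i(\varphi_t+\chi_t)}=e^{i(\nu t+\xi_t)},\qquad \nu\in[0,W],\quad 0\le W\le2\pi .$$
The detuning $\nu$ is unknown. The sequences $(\xi_t)$ and $(\varphi_t)$ may be random or deterministic, and they do not react to the protocol. We place no further restriction on $\varphi_t$. The drift $\xi_t$ satisfies
$$\mathbb E\,|e^{i\xi_{t+u}}-e^{i\xi_t}|^2\le D(u)\qquad(t\ge0,\ u\ge1).\tag{1}$$

We call $D:[1,\infty)\to[0,\infty)$ *admissible* if $D(u)/u$ is nondecreasing and $D(u)/u^2$ is nonincreasing. The two extremes are diffusive and ballistic growth. The choice $D=0$ is allowed.

A *protocol* interleaves gate calls with arbitrary noiseless operations on the qubit and any ancillas, including measurement and feedback. These operations take no time. The *cost* is the maximum number of calls.

**Problem 1 (Detecting a swap angle).** Given $\epsilon\in(0,1]$, $W$ and $D$, decide whether $\theta=0$ or $\theta\in[\epsilon,1]$. The error probability must be at most $1/3$ for every $\nu\in[0,W]$ and every drift satisfying (1).

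### The optimal cost

Define
$$s_*=\max\Big\{s\in[1,1/\epsilon]:\ D(s)\sqrt{1+Ws}\le1\Big\},\qquad T_*=\frac{\sqrt{1+Ws_*}}{\epsilon^2s_*},\tag{2}$$
with $s_*=1$ if the set is empty.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for every admissible $D$, the least cost of Problem 1 lies between $cT_*$ and $CT_*$. The upper bound is attained with $O(\log(2/\epsilon))$ ancilla qubits and no false positives. The lower bound holds even if $\varphi_t=0$ for all $t$.

**Corollary 3.** Let $D(u)=(\gamma u)^{2\alpha}$ with $0\le\gamma\le1$ and $\frac12\le\alpha\le1$. The least cost of Problem 1 is of order
$$\frac1\epsilon+\frac{W^{1/2}}{\epsilon^{3/2}}+\frac{\gamma^{1-q}(\gamma+W)^q}{\epsilon^2},\qquad q=\frac{1+2\alpha}{1+4\alpha}.\tag{3}$$

The first two terms are the Heisenberg and Grover–Heisenberg limits. The third dominates when $\epsilon\le\gamma\le W$. It is then of order $(\gamma/\epsilon^2)\,n^q$, where $\gamma/\epsilon^2$ is the cost at known detuning and $n=W/\gamma$ is the number of linewidths in the band.

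### A search protocol for drifting phases

The protocol divides the band into $N\approx1+Ws$ bins of width $1/s$. Its ancilla register contains a *hub* state, one storage state per bin, and a band of auxiliary modes per bin. An error-correction step converts each call into a weak coupling of the hub and storage states to the auxiliary modes. The same step removes the rotation $e^{-i\varphi_tZ}$ exactly.

The auxiliary modes of a bin are detuned from that bin by about $1/s$. In the bin containing $\nu$, virtual transitions move amplitude from the hub to the storage state at rate $\epsilon^2s/\sqrt N$. This is a variant of analog quantum search [8]. Each transition absorbs and re-emits within about $s$ calls, so it is sensitive only to phase changes over that lag.

The generator of the dynamics is real and antisymmetric. The hub and storage states therefore acquire no energy shifts, and they stay resonant although $\theta$ and $\nu$ are not known precisely.

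> **Box 1. One run of the search**
>
> **Input:** $\epsilon$, $W$ and a memory length $s$.
>
> 1. Set $N=\lfloor Ws\rfloor+1$ and $T=\lceil\tau\sqrt N/(\epsilon^2s)\rceil$, where $\tau$ is a small absolute constant. Prepare the hub state.
> 2. For $t=0,\dots,T-1$, use one call and Lemma S1 to apply $\exp(\frac\theta2G_t[w_t])$ up to error $O(\theta^2)$. The generator $G_t$ is defined in (S4).
> 3. Measure whether the register is in the hub or in one of the bins.
>
> **Output:** "none" for the hub, or the frequency $k/s$ for bin $k$.

### Optimality analysis

The following picture explains (2). Drift moves a fraction of order $D(s)$ of the signal power into resonance with the auxiliary modes. Stored amplitude then leaks at rate $\epsilon^2sD(s)$. The search takes time $\sqrt N/(\epsilon^2s)$, so it finishes before the amplitude is lost when $D(s)\sqrt N\lesssim1$.

Supplementary Note 4 proves that every protocol faces this tradeoff. We split the progress made by a call into two parts. One comes from the calls in the same block of length $s$, and it is small because the detuning is unknown. The other comes from phase information stored earlier. The drift steadily erases such information, and the total amount that can be erased is bounded.

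### Comparison with prior art

QSPE with depth $d\ll1/\theta$ and $M$ shots per circuit has variance about $1/(8d^2M)$ and makes about $4d^2M$ calls [1]. It therefore uses order $\epsilon^{-2}$ calls to resolve an angle $\epsilon$. For $W=2\pi$ and a random-walk phase, the optimum is $\epsilon^{-3/2}+\gamma^{1/3}\epsilon^{-2}$. QSPE needs neither ancillas nor long coherence, while our protocol uses both.

At $D=0$, Theorem 2 attains the Grover–Heisenberg scaling on a continuous band without logarithmic factors, in the present gate model. Refs. [5, 9] treat a coherent tone in continuous time, and Refs. [10, 11] treat a finite list of candidate frequencies.

Using an off-resonant, phase-independent Stark shift for search is due to Ref. [5]. Refs. [6, 7] observed that this shift keeps accumulating beyond the coherence time of the signal. Those three works turn the shift into a phase oracle by adiabatic switching and quantum signal processing. Our protocol uses neither step. The square-root speedup of Refs. [6, 7] is consistent with (3), because their lines do not have power-law tails.

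Our lower bound builds on the hybrid argument [12]. It is related to the bounds for search with faulty oracles [13, 14], in which the faults are independent between queries. Here the phase error accumulates, and the protocol chooses its own frequency resolution.

### Specific drift processes

The lower bound does not depend on a contrived drift or on ignorance of the noise law.

**Theorem 4.** Let $0\le\gamma\le1$ and let $\xi_0$ be unknown. Replace (1) by any one of the following assumptions on the increments $\xi_{t+1}-\xi_t$. The least detection cost is then of order (3), with the stated $\alpha$.

| | Increments | $\alpha$ | $q$ |
|---|---|---|---|
| (a) | i.i.d., with any known law satisfying $\mathbb Ee^{i(\xi_{t+1}-\xi_t)}=1-\gamma$ | $1/2$ | $2/3$ |
| (b) | centered stationary Gaussian, with known spectral density comparable to $\gamma^{2\alpha}\lvert x\rvert^{1-2\alpha}$ on $[-\pi,\pi]$ | $[1/2,1)$ | $\frac{1+2\alpha}{1+4\alpha}$ |
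| (c) | arbitrary, of absolute value at most $\gamma$ | $1$ | $3/5$ |

The constants are absolute in (a) and (c). In (b) they depend on $\alpha$ and on the comparison constants.

Case (a) covers every i.i.d. law after a known shift of $\nu$. It is the discrete-time Lorentzian line. Case (b) is $1/f^\beta$ frequency noise with $0\le\beta<1$.

### Estimating the swap angle

With high probability, a constant number of runs produces a list containing an approximate phase-matching frequency. Short phase-matched experiments then measure $\theta$.

**Theorem 5.** Let $D$ be admissible, $\epsilon\le1/2$ and $0<\rho\le1/4$. Suppose that $\theta\in[\epsilon,2\epsilon]$. Under (1), the least cost of producing $\hat\theta$ with $|\hat\theta-\theta|\le\rho\theta$, with probability at least $2/3$, lies between $cT_*$ and $C_\rho T_*$.

## Discussion

The coherence time alone does not determine the cost of finding a weak coupling. Two drifts with the same linewidth can have different search exponents. What matters is the phase change over $s_*$ calls, which for a wide band is much shorter than the coherence time.

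The results concern the number of calls. We have not optimized the constants or bounded the number of elementary control gates, and the ancillas must stay coherent for a whole run. We also do not determine the optimum for sub-diffusive drift, or for a frequency that wanders slowly across the band. In the second case it would be interesting to know whether stored amplitude can be carried along with the moving resonance.

## Methods

All results are analytic. The upper bound is proved for each drift path whose increments are small on average, using a comparison trajectory and an $\ell^2$ stability estimate. The lower bound uses Bessel's inequality in the detuning and a variance identity in the drift.

---

# Supplementary Information

## Supplementary Note 1. Preliminaries

### A. Notation

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute and may change between occurrences. Inner products are antilinear in the first argument. The norm of a sequence is its $\ell^2$ norm.

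An admissible $D$ is continuous and nondecreasing, and it satisfies
$$D(u)\le(u/s)D(s)\quad(u\le s),\qquad D(u)\le(1+u/s)^2D(s)\quad(\text{all }u).\tag{S1}$$
By the first inequality, multiplying $D$ by a constant changes $s_*$ and $T_*$ by at most a constant factor.

### B. Converting one call into a chosen coupling

The next lemma uses the standard code of error-corrected sensing [15]. Ref. [16] gives a related noise-tolerant conversion of signals into oracles.

**Lemma S1.** Let $A,B$ be Hermitian operators of norm at most one on a finite-dimensional register. One call to $U(\theta,\varphi,\chi)$ implements a channel within diamond distance $C\theta^2$ of the unitary
$$\exp\!\big(-\tfrac{i\theta}2(\operatorname{Re}w\,A+\operatorname{Im}w\,B)\big).$$
The control operations depend only on $A$ and $B$. The channel depends on the gate only through $\theta$ and $w$, and it is the identity when $\theta=0$.

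*Proof.* Let $R$ be a Hermitian unitary on the register. Encode by the isometry
$$V\psi=\tfrac12(I+R)\psi\otimes|+\rangle+\tfrac12(I-R)\psi\otimes|-\rangle .$$
Then $XV=VR$. The ranges of $V$ and $ZV$ are the $+1$ and $-1$ eigenspaces of $R\otimes X$. Apply the gate to the last qubit, and decode with the Kraus operators $V^\dagger$ and $V^\dagger Z$.

Right multiplication by $e^{-i\varphi Z}$ mixes these two operators by a unitary $2\times2$ matrix. That factor of the gate therefore does not affect the channel. The factor $e^{-i\theta X_w}$, with $X_w=\operatorname{Re}w\,X-\operatorname{Im}w\,Y$, gives the Kraus operators
$$\cos\theta\,I-i\sin\theta\operatorname{Re}w\,R,\qquad \sin\theta\operatorname{Im}w\,R .$$
The channel is thus $\mathrm{id}-i\theta\operatorname{Re}w\,[R,\cdot\,]+O(\theta^2)$.

Choose $R=\operatorname{sign}(A-x)$ with $x$ uniform on $[-1,1]$, so that $\mathbb ER=A$. Conjugating the gate by $e^{-i\pi Z/4}$ replaces $w$ by $-iw$, and the same construction then produces $\operatorname{Im}w\,B$. Choose between the two constructions with a fair coin. ∎

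## Supplementary Note 2. Analytical structure of the search circuit

### A. The auxiliary modes

Fix a real $s\ge16$. Put $N=\lfloor Ws\rfloor+1$ and $\omega_k=k/s$ for $0\le k<N$. Let $\mu$ be the law of $\lambda=(4+\lambda_1+\lambda_2+\lambda_3)/s$, where the $\lambda_i$ are independent and uniform on $[-1,1]$. It is supported on $[1/s,7/s]$ and has density at most $s/2$. Its characteristic function satisfies
$$K(u):=\mathbb Ee^{i\lambda u}=e^{4iu/s}\Big(\frac{\sin(u/s)}{u/s}\Big)^3,\qquad|K(u)|\le8(1+u/s)^{-3}\quad(u\ge0).\tag{S2}$$
The unit vectors $f_{k,t}(\lambda)=e^{i(\omega_k-\lambda)t}$ of $L^2(\mu)$ obey
$$\langle f_{k,t},f_{k,t-u}\rangle=e^{-i\omega_ku}K(u).\tag{S3}$$
Define the response function $\Lambda(\delta)=\sum_{u\ge1}K(u)e^{i\delta u}$.

**Lemma S2.** For $\delta\in[0,1/s]$ we have $\operatorname{Re}\Lambda(\delta)=-\frac12$ and $\operatorname{Im}\Lambda(\delta)\ge s/10$. For every real $\delta$,
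$$\sum_{k}|\Lambda(\delta-\omega_k)|^2\le Cs^2 .$$

*Proof.* If $\delta+[1/s,7/s]$ avoids $2\pi\mathbb Z$, Abel summation gives
$$\Lambda(\delta)=-\tfrac12+\tfrac i2\,\mathbb E\cot\frac{\delta+\lambda}2 .$$
For $\delta\in[0,1/s]$ we have $\delta+\lambda\in[1/s,8/s]$. The first claim follows from $\cot x\ge0.9/x$ on $(0,\frac12]$.

Let $d(\delta)$ be the distance from $\delta$ to $2\pi\mathbb Z$. The displayed formula gives $|\Lambda(\delta)|\le C/d(\delta)$ when $d(\delta)\ge14/s$, and (S2) gives $|\Lambda|\le Cs$ everywhere. Hence $|\Lambda(\delta)|\le Cs/(1+s\,d(\delta))$. Each arc of length $1/s$ contains $O(1)$ of the points $\omega_k$, and the second claim follows. ∎

### B. The generator

Consider the real Hilbert space of vectors $x=(a,g,e)$ with $a\in\mathbb R$, $g\in\mathbb R^N$ and $e\in L^2(\mu)^N$. On the last component the inner product is $\operatorname{Re}\langle\cdot,\cdot\rangle$. The hub is $o=(1,0,0)$, and bin $k$ consists of the coordinates $(g_k,e_k)$.

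For $c\in\mathbb C$, put $\zeta_k=g_k+ia/\sqrt N$ and $h_k=c\langle f_{k,t},e_k\rangle$, and define
$$G_t[c]\,x=\Big(-\frac1{\sqrt N}\sum_k\operatorname{Im}h_k,\ \ (-\operatorname{Re}h_k)_k,\ \ (\bar c\,\zeta_kf_{k,t})_k\Big).\tag{S4}$$
Let $J$ be the map $(a,g)\mapsto(\bar c\,\zeta_kf_{k,t})_k$. It is $|c|$ times an isometry, because $\sum_k|\zeta_k|^2=a^2+\|g\|^2$. Moreover
$$\operatorname{Re}\langle e_k,\bar c\,\zeta_kf_{k,t}\rangle=g_k\operatorname{Re}h_k+\frac a{\sqrt N}\operatorname{Im}h_k ,$$
so $G_t[c]=J-J^\top$. Thus $G_t[c]$ is antisymmetric, has norm $|c|$, and is real-linear in $c$.

For a run of length $T$, restrict $e_k$ to the complex span of $f_{k,0},\dots,f_{k,T-1}$. The real dimension is then at most $1+N+2NT$. Identify a real orthonormal basis, adapted to the hub and the bins, with computational basis states of the register. The $G_t[c]$ become real antisymmetric matrices. Lemma S1 with $A=iG_t[1]$ and $B=iG_t[i]$ implements step 2 of Box 1.

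## Supplementary Note 3. Performance of the search under drift

**Proposition S3.** There are absolute constants $\tau,\eta,c_0\in(0,1)$ with the following property. Suppose that $D$ is admissible, $\theta\in[\epsilon,2\epsilon]$, and
$$s\ge1/\eta,\qquad\epsilon s\le\eta,\qquad D(s)\sqrt{1+Ws}\le\eta .\tag{S5}$$
Run Box 1, starting at any fixed call. Outside a set of drift paths of probability at most $1/200$, the conditional probability of observing bin $k_*=\lfloor\nu s\rfloor$ is at least $c_0$.

*Proof.* We choose $\tau$ in Step 1, and then take $\eta$ sufficiently small in terms of $\tau$. The constants $C$ depend on neither. Number the calls of the run from zero. From (S5), the definition of $T$ and $N\le8s$,
$$\tau\le\frac{\epsilon^2sT}{\sqrt N}\le2\tau,\qquad\epsilon^2T\le6\sqrt\eta .\tag{S6}$$

Write $\frac\theta2w_t=\epsilon c_t$ and $c_t=e^{i\nu t}v_t$. Then $\frac12\le|v_t|\le1$ and $\mathbb E|v_{t+u}-v_t|^2\le D(u)$. Abbreviate $G_t=G_t[c_t]$ and define
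$$x_0=o,\qquad x_{t+1}=(I+\epsilon G_t)x_t .$$
Antisymmetry gives $\|x_{t+1}\|^2=\|x_t\|^2+\epsilon^2\|G_tx_t\|^2$. Hence $1\le\|x_t\|^2\le2$ for $t\le T$. By Lemma S1 and $\|e^{\epsilon G_t}-I-\epsilon G_t\|\le\epsilon^2$, for every drift path the final state is within $C\epsilon^2T\le C\sqrt\eta$ of $x_Tx_T^\top$ in trace norm. It suffices to bound from below the component of $x_T$ in bin $k_*$.

**Step 1: the hub stays populated.** Attach a time index to the quantities in (S4), evaluated at $x_t$. Summing the recursion for $e_k$ and using (S3),
$$h_{k,t}=\epsilon c_t\sum_{u=1}^tK(u)e^{-i\omega_ku}\,\bar c_{t-u}\,\zeta_{k,t-u}.$$
The convolution on the right has Fourier multiplier $\Lambda(\cdot-\omega_k)$. Plancherel's identity, Cauchy–Schwarz in $k$ and Lemma S2 give
$$\sum_{t<T}\Big|\sum_kh_{k,t}\Big|^2\le C\epsilon^2s^2\sum_{t<T}\sum_k|\zeta_{k,t}|^2\le C\epsilon^2s^2T .$$
Therefore, for $t\le T$,
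$$|a_t-1|\le\frac\epsilon{\sqrt N}\sum_{j<T}\Big|\sum_kh_{k,j}\Big|\le\frac{C\epsilon^2sT}{\sqrt N}\le C\tau .$$
Fix $\tau$ so that $a_t\ge\frac12$ for all $t\le T$.

**Step 2: a comparison trajectory.** Let $P$ be the orthogonal projection onto $o^\perp$. Let $y_0$ be the storage state of bin $k_*$, which has $g_{k_*}=1$ and all other coordinates zero. Set $y_{t+1}=(I+\epsilon PG_tP)y_t$. As before, $1\le\|y_t\|^2\le2$.

This trajectory stays in bin $k_*$. Write its coordinates there as $(r_t,m_t)$, and put $b_t=c_t\langle f_{k_*,t},m_t\rangle$. Let $\delta=\nu-\omega_{k_*}\in[0,1/s]$.

Set $v_t=0$ outside $0\le t<T$. Extend $r_t$ by $r_0$ for $t<0$ and by $r_T$ for $t>T$. Put $z_t=r_t\bar v_t$. The recursion reads
$$r_{t+1}=r_t-\epsilon\operatorname{Re}b_t,\qquad m_t(\lambda)=\epsilon\sum_{j<t}z_je^{-i(\delta+\lambda)j},\qquad b_t=\epsilon v_t\sum_{u\ge1}K(u)e^{i\delta u}z_{t-u}.\tag{S7}$$
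For a finitely supported sequence $z$, define
$$(\nabla_uz)_t=z_t-z_{t-u},\qquad[z]=\frac1s\sum_{u\ge1}\frac{\|\nabla_uz\|}{(1+u/s)^3}<\infty .$$
Replacing $z_{t-u}$ by $z_t$ in the formula for $b_t$, and using (S2), gives
$$\big\|\,b-\epsilon\Lambda(\delta)|v|^2r\,\big\|\le8\epsilon s\,[z].\tag{S8}$$

We also claim that
$$\|m_t\|^2\le C\epsilon^2s\,([z]^2+s)\qquad(t\le T).\tag{S9}$$
By averaging, some integer $u\in[s/8,s/4]$ has $\|\nabla_uz\|\le C[z]$. On the support of $\mu$ we have $u(\delta+\lambda)\in[\frac18,2]$, and so $|1-e^{-iu(\delta+\lambda)}|\ge\frac1{10}$. Let $z^{(t)}$ be $z$ with the entries of index at least $t$ set to zero. The density bound for $\mu$ and Plancherel's identity give
$$\|m_t\|^2\le C\epsilon^2s\,\|\nabla_uz^{(t)}\|^2 .$$
Since $|z_j|^2\le2$, we have $\|\nabla_uz^{(t)}\|^2\le\|\nabla_uz\|^2+2u$. This proves (S9).

**Step 3: the comparison trajectory is stable.** The product rule and (S7) give
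$$\|\nabla_uz\|\le\sqrt2\,\|\nabla_uv\|+\|\nabla_ur\|\le\sqrt2\,\|\nabla_uv\|+u\epsilon\,\|\operatorname{Re}b\| .$$
The sequence $|v|^2r$ is real and $\operatorname{Re}\Lambda(\delta)=-\frac12$. The large imaginary part of $\Lambda$ therefore does not contribute to $\operatorname{Re}b$, and (S8) gives
$$\|\operatorname{Re}b\|\le\epsilon\sqrt T+8\epsilon s\,[z].$$
Combining these inequalities and summing over $u$,
$$[z]\le\sqrt2\,[v]+C\epsilon^2s\sqrt T+C(\epsilon s)^2[z].$$
Because $\epsilon s\le\eta$, the last term can be absorbed. Thus, for every drift path,
$$[z]\le C[v]+C\epsilon^2s\sqrt T.\tag{S10}$$

We now use (1). Including the boundary terms, $\mathbb E\|\nabla_uv\|^2\le TD(u)+2u$. With (S1) this gives $\mathbb E[v]\le C(\sqrt{TD(s)}+\sqrt s)$. By Markov's inequality,
$$[v]^2\le C\,(TD(s)+s)$$
outside a set of probability $1/200$. Fix a path for which this holds. Then (S5), (S6) and (S10) yield
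$$\epsilon^2s\,[z]^2\le C\big(\sqrt N\,D(s)+(\epsilon s)^2+\epsilon^6s^3T\big)\le C\eta .\tag{S11}$$
By (S9), $\|m_t\|^2\le C\eta\le\frac12$, so $r_t^2\ge\frac12$. Since $r_0=1$ and $|r_{t+1}-r_t|\le\epsilon$, the sign of $r_t$ cannot change. In particular $r_t\ge\frac12$ for all $t$.

**Step 4: amplitude accumulates in the correct bin.** By (S4),
$$y_{t+1}=(I+\epsilon G_t)y_t+\frac\epsilon{\sqrt N}(\operatorname{Im}b_t)\,o .$$
Pair this with $x_{t+1}$. Antisymmetry cancels the terms linear in $G_t$, leaving
$$\langle y_{t+1},x_{t+1}\rangle-\langle y_t,x_t\rangle=\frac\epsilon{\sqrt N}\,a_{t+1}\operatorname{Im}b_t+\epsilon^2\langle G_ty_t,G_tx_t\rangle .\tag{S12}$$
We have $a_{t+1}\in[\frac12,\sqrt2]$, $r_t\ge\frac12$, $|v_t|^2\ge\frac14$ and $\operatorname{Im}\Lambda(\delta)\ge s/10$. Also $[z]^2\le C\eta T/\tau$, by (S6) and (S11). Hence (S8) gives
$$\sum_{t<T}a_{t+1}\operatorname{Im}b_t\ge\frac{\epsilon sT}{160}-8\epsilon s\,[z]\sqrt{2T}\ge\frac{\epsilon sT}{200}$$
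for small $\eta$. Summing (S12) from $\langle y_0,x_0\rangle=0$, we obtain
$$\langle y_T,x_T\rangle\ge\frac{\tau}{200}-12\sqrt\eta .$$
The vector $y_T$ lies in bin $k_*$ and has norm at most $\sqrt2$. For small $\eta$, the component of $x_T$ in that bin thus has norm at least $\tau/400$. The probability of observing the bin is at least $(\tau/400)^2-C\sqrt\eta$. This exceeds $c_0=\frac12(\tau/400)^2$ for small $\eta$. ∎

**Proof of the upper bound in Theorem 2.** First suppose that $\theta$ is zero or lies in $[\epsilon,2\epsilon]$.

If $s_*<\eta^{-2}$, repeatedly prepare $|0\rangle$, call the gate and measure. A flip has probability $\sin^2\theta$, so $O(\epsilon^{-2})=O(T_*)$ calls suffice.

Otherwise put $s=\eta s_*$. Then (S5) holds by (S1), and one run costs $O(T_*)$. Make a sufficiently large constant number of runs. By Markov's inequality, with probability at least $0.99$ the drift path is good for at least half of them. Given the path, the runs are independent. Hence bin $k_*$ is observed with probability at least $0.98$. When $\theta=0$, every run outputs "none".

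For $\theta\in[\epsilon,1]$, apply this procedure at every scale $\epsilon_j=2^j\epsilon\le1$. Report a nonzero angle if any flip or bin is observed. Since $s_*(\epsilon_j)=\min\{s_*(\epsilon),1/\epsilon_j\}$, we have $T_*(\epsilon_j)\le2^{-j}T_*(\epsilon)$. The total cost is $O(T_*)$. The register dimension is polynomial in $1/\epsilon$, which gives the ancilla count. ∎

## Supplementary Note 4. Lower bounding the cost of every protocol

### A. Drift with independent blocks

Set $\varphi_t=0$ and fix an integer $s\ge1$. Let $\nu$ be uniform on $[0,W]$ and $\xi_0$ uniform on $[0,2\pi)$. Define the block paths
$$\Xi^{(j)}_u=\xi_{js+u}-\xi_{js},\qquad0\le u\le s .$$
Assume that $\nu,\xi_0,\Xi^{(0)},\Xi^{(1)},\dots$ are independent. We say that the blocks have *strength* $p$ if each of them satisfies
$$1-|\mathbb Ee^{i\Xi_s}|^2\ge p,\qquad\mathbb E|e^{i\Xi_u}-1|^2\le4p\quad(0\le u\le s).\tag{S13}$$

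Purify the protocol, so that it consists of calls separated by fixed unitaries and a final measurement. Let $\psi_t$ be its state before call $t$, and $\psi_T$ its final state. Let $\psi^0_t$ be the corresponding states for $\theta=0$. These are deterministic.

**Proposition S4.** Let $0<\kappa\le1$. Suppose that $\theta s\ge1$, or that the blocks have strength $p$ with $p\sqrt{1+Ws}\ge\kappa$. Then every protocol with $T$ calls satisfies
$$\mathbb E\|\psi_T-\psi_T^0\|^2\le C\big(Q+\sqrt{Q/\kappa}\big),\qquad Q=\frac{\theta^2sT}{\sqrt{1+Ws}} .$$

*Proof.* **Step 1: progress per call.** Call $t$ applies $U_t=\cos\theta-i\sin\theta X_{w_t}$. It changes the overlap $\langle\psi^0_t,\psi_t\rangle$ by $\langle\psi^0_t,(U_t-I)\psi_t\rangle$. Since $\psi_t^0$ is deterministic,
$$\tfrac12\mathbb E\|\psi_T-\psi^0_T\|^2\le\tfrac12\theta^2T+\theta\sum_{t<T}\big(\|\mathbb Ew_t\psi_t\|+\|\mathbb E\bar w_t\psi_t\|\big).\tag{S14}$$
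We treat the terms containing $w_t$. The same estimates hold for $\bar w_t$.

**Step 2: a Bessel inequality.** Let $I_j$ be the set of times $t<T$ with $js\le t<(j+1)s$. Put $L=\min\{s,2\pi/W\}$, so that $1\le L\le8s/(1+Ws)$. For any fixed vectors $\phi_t$,
$$\mathbb E\Big\|\sum_{t\in I_j}\bar w_t\phi_t\Big\|^2\le L\sum_{t\in I_j}\|\phi_t\|^2 .$$
The bound with $s$ is Cauchy–Schwarz. The bound with $2\pi/W$ follows by fixing $\xi$ and applying Parseval's identity in $\nu$. By duality, every random vector $F$ satisfies
$$\sum_{t\in I_j}\|\mathbb Ew_tF\|^2\le L\,\mathbb E\|F\|^2.\tag{S15}$$

**Step 3: stored phase information.** Let $\beta_j=\nu js+\xi_{js}$ modulo $2\pi$. It is uniform, and it is independent of $\nu$ and the block paths jointly. The state $\psi_{js}$ is a function of $\nu$, $\beta_j$ and the blocks before $j$. Average over those blocks and expand in the phase:
$$F_j(\nu,\beta)=\mathbb E[\psi_{js}\mid\nu,\ \beta_j=\beta]=\sum_{n\in\mathbb Z}F_{j,n}(\nu)e^{in\beta}.$$
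Define
$$H_j^2=\mathbb E\|F_{j,1}\|^2+\mathbb E\|F_{j,-1}\|^2 .$$
Then $\|F_j\|\le1$, $H_j\le1$ and $H_0=0$.

For $t=js+u\in I_j$ we have $w_t=e^{i(\beta_j+\nu u+\Xi^{(j)}_u)}$. Averaging over the earlier blocks and over $\beta_j$ shows that
$$\mathbb E[w_t\psi_{js}]=\mathbb E\big[w_t\,F_{j,-1}(\nu)e^{-i\beta_j}\big].$$
There are also deterministic unitaries $V_{t,l}$ such that
$$\psi_t=V_{t,js}\psi_{js}+\sum_{js\le l<t}V_{t,l}(U_l-I)\psi_l .$$
These unitaries commute with the expectation and preserve norms. Apply (S15) to $F_{j,-1}e^{-i\beta_j}$, and to each vector $(U_l-I)\psi_l$, whose norm is at most $\theta$. Cauchy–Schwarz then gives
$$\sum_{t\in I_j}\|\mathbb Ew_t\psi_t\|\le\sqrt{L|I_j|}\,\big(H_j+\theta|I_j|\big).$$
Put $H^2=\sum_{j:\,js<T}H_j^2$. Summing over the blocks in (S14),
$$\mathbb E\|\psi_T-\psi^0_T\|^2\le C\theta^2T\sqrt{Ls}+C\theta\sqrt{LT}\,H .\tag{S16}$$
The first term is at most $CQ$. At most $T/s$ terms of $H^2$ are nonzero, so $H\le\sqrt{T/s}$. The second term is therefore at most $CQ/(\theta s)$. This proves the proposition when $\theta s\ge1$.

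**Step 4: drift erases the stored information.** Assume that the blocks have strength $p$. Complete the last block with extra calls if necessary. Let $\mathcal U$ be the unitary taking $\psi_{js}$ to $\psi_{(j+1)s}$. In terms of $\nu$, $\beta=\beta_{j+1}$ and $\Xi=\Xi^{(j)}$, the calls in $\mathcal U$ have
$$w_{js+u}=e^{i(\beta-\nu(s-u)+\Xi_u-\Xi_s)} .$$
By independence of the blocks,
$$F_{j+1}(\nu,\beta)=\mathbb E_\Xi[\,\mathcal UF\,],\qquad F:=F_j(\nu,\beta-\nu s-\Xi_s).$$
Define $\mathcal U'$ and $F'$ from an independent copy $\Xi'$, with the same $\nu$ and $\beta$. Since $\mathcal U$ is unitary and $\beta$ is uniform, the variance identity gives
$$\ell_j:=\mathbb E\|F_j\|^2-\mathbb E\|F_{j+1}\|^2=\tfrac12\mathbb E\|\mathcal UF-\mathcal U'F'\|^2 .$$
The losses $\ell_j$ are nonnegative, and they telescope to a sum of at most one.

Parseval's identity in $\beta$ and the first condition in (S13) give
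$$\mathbb E\|F-F'\|^2=\sum_n\mathbb E\|F_{j,n}\|^2\ \mathbb E|e^{in\Xi_s}-e^{in\Xi_s'}|^2\ge2pH_j^2 .$$
On the other hand,
$$\|F-F'\|\le\|\mathcal UF-\mathcal U'F'\|+\|\mathcal U-\mathcal U'\|,\qquad\|\mathcal U-\mathcal U'\|\le\theta\sum_{u<s}|w_{js+u}-w'_{js+u}| .$$
By the second condition in (S13), each summand has root mean square at most $8\sqrt p$. It follows that
$$\sqrt{2p}\,H_j\le\sqrt{2\ell_j}+8\theta s\sqrt p .$$
Take the $\ell^2$ norm over the at most $T/s$ indices with $0<js<T$. This gives
$$H\le p^{-1/2}+6\theta\sqrt{sT}.$$
In (S16), the second of these terms contributes at most $CQ$. The first contributes
$$C\theta\sqrt{LT/p}\le C\sqrt{\frac{Q}{p\sqrt{1+Ws}}}\le C\sqrt{Q/\kappa}.\qquad∎$$

The total variation distance between the two output distributions is at most $\mathbb E\|\psi_T-\psi_T^0\|$. Under the hypotheses of Proposition S4, detection with error $1/3$ therefore requires
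$$T\ge c\kappa\,\frac{\sqrt{1+Ws}}{\theta^2s}\tag{S17}$$
for an absolute constant $c>0$.

### B. Proof of the lower bound in Theorem 2

Take $\theta=\epsilon$ and $s=\lceil s_*\rceil\le2s_*$. Put $\sigma^2=\min\{1,D(s)\}$. By (2) and the continuity and monotonicity of $D$,
$$\epsilon s\ge1\qquad\text{or}\qquad\sigma^2\sqrt{1+Ws}\ge1.\tag{S18}$$
Let $\Xi^{(j)}_u=\pm\sigma u/s$, with one independent fair sign for each block. Since $\sin^2\sigma\ge\sigma^2/4$, these blocks have strength $p=\sigma^2/4$.

We check that this drift satisfies (1). If an interval of $u$ increments contains $u_j$ increments from block $j$, then
$$\mathbb E(\xi_{t+u}-\xi_t)^2=\frac{\sigma^2}{s^2}\sum_ju_j^2\le D(s)\min\Big\{\frac{u^2}{s^2},\frac us\Big\}\le D(u).$$
The last inequality follows from admissibility.

A protocol for Problem 1 must succeed on average over $\nu$ and this drift. By (S18), inequality (S17) applies with $\kappa=\frac14$ and gives $T\ge cT_*$. ∎

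## Supplementary Note 5. Analysis of specific drift processes

**Proof of Corollary 3.** For $\gamma=0$ we have $s_*=1/\epsilon$, and the claim is immediate. Otherwise put $n=W/\gamma$. Up to constants, the constraint in (2) says that $\gamma s\le1$ and $\gamma^{4\alpha}Ws^{1+4\alpha}\le1$. Hence
$$1/s_*\asymp\epsilon+\gamma+\gamma n^{1/(1+4\alpha)} .$$
The right side is bounded by an absolute constant, so the restriction $s_*\ge1$ does not affect this relation. Therefore
$$\epsilon^2T_*\asymp\frac1{s_*}+\sqrt{\frac W{s_*}}\asymp\epsilon+\sqrt{W\epsilon}+\gamma\big(1+n^{1/(1+4\alpha)}+n^{1/2}+n^q\big).$$
All exponents of $n$ lie in $[0,q]$, so the last bracket is comparable to $(1+n)^q$. ∎

**Proof of Theorem 4.** In each case (1) holds with $D(u)$ a constant multiple of $(\gamma u)^{2\alpha}$. In (a), the left side of (1) equals $2(1-(1-\gamma)^u)\le2\gamma u$. In (b), it is at most
$$C\gamma^{2\alpha}\int_{-\pi}^{\pi}|x|^{1-2\alpha}\min\{u^2,x^{-2}\}\,dx\le C_\alpha(\gamma u)^{2\alpha}.$$
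In (c), it is at most $(\gamma u)^2$. The upper bounds follow from Theorem 2.

For the lower bounds, take $\xi_0$ uniform. Define $s$ and $\sigma$ as in (S18), using $D(u)=(\gamma u)^{2\alpha}$.

(a) The blocks of the given process are independent. They have strength $p=1-(1-\gamma)^s\ge\sigma^2/2$, so (S17) applies.

(c) The drift of Supplementary Note 4B has increments $\pm\sigma/s$, and $\sigma/s\le\gamma$. Each of its paths is therefore allowed.

(b) We show that the given noise contains an independent-block noise as a summand. Let $(\phi_t)$ be a finitely supported real sequence, with block sums $\Phi_j=\sum_{0\le u<s}\phi_{js+u}$. Their Fourier transforms satisfy
$$|\hat\Phi(y)|\le\frac1s\sum_{x}\min\{s,\pi/|x|\}\,|\hat\phi(x)|,$$
where $x$ ranges over the $s$ solutions of $sx\equiv y\pmod{2\pi}$ in $(-\pi,\pi]$. These points are spaced by $2\pi/s$. Since $\frac12\le\alpha<1$,
$$\sum_x\min\{s,\pi/|x|\}^2\,|x|^{2\alpha-1}\le C_\alpha s^{3-2\alpha}.$$
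Cauchy–Schwarz and integration over $y$ give
$$\sum_j\Phi_j^2\le C_\alpha s^{2-2\alpha}\int_{-\pi}^{\pi}|x|^{1-2\alpha}|\hat\phi(x)|^2\,dx .\tag{S19}$$

Consider the blocks $\Xi^{(j)}_u=\sigma_1\Gamma_ju/s$, where the $\Gamma_j$ are independent standard Gaussians and $\sigma_1=c_1\sigma$ with $c_1\le1$. They have strength $\sigma_1^2/4$. Their increments have covariance form $(\sigma_1/s)^2\sum_j\Phi_j^2$.

Since $\sigma^2\le(\gamma s)^{2\alpha}$, inequality (S19) shows that this form is dominated by that of the given noise when $c_1$ is small enough. On any finite horizon, the given noise thus has the law of this block noise plus an independent Gaussian remainder. A protocol can add the remainder itself, by conjugating its calls with random $Z$ rotations. Any protocol for the given noise therefore yields one of the same cost for the block noise. Now apply (S17) with $\kappa=c_1^2/4$. ∎

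## Supplementary Note 6. Estimating the swap angle

**Proof of Theorem 5.** *Lower bound.* An estimator with $\rho\le\frac14$ distinguishes $\theta=\epsilon$ from $\theta=2\epsilon$. Use the drift of Supplementary Note 4B for both angles. If $T\le cT_*$ with $c$ small, Proposition S4 places each output distribution within total variation distance $1/10$ of the distribution for $\theta=0$. The two distributions are then within $1/5$ of each other, which rules out success probability $2/3$.

*Upper bound.* Let $\kappa>0$ be sufficiently small in terms of $\rho$, and put $s=\eta s_*$. If $s<\max\{1/\eta,2/\kappa^2\}$, estimate $\sin^2\theta$ from single calls. This costs $O_\rho(\epsilon^{-2})=O_\rho(T_*)$.

Otherwise, the runs of Supplementary Note 3 give a list of $O(1)$ frequencies at cost $O(T_*)$. With probability at least $0.98$, the list contains $\omega_{k_*}$, which is within $1/s$ of $\nu$.

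Put $d=\lfloor\kappa s\rfloor$. For each listed $\omega$, start a qubit in $|0\rangle$. Use Lemma S1 to apply $\exp(-\frac{i\theta}2X_{w_te^{-i\omega t}})$ for $d$ consecutive calls, and measure. Given the drift, the flip probability is
$$\Big(\frac{\theta d}2\Big)^2\Big(|S|^2+O\big(\theta d+1/d\big)\Big),\qquad S=\frac1d\sum_tw_te^{-i\omega t}.$$
The error $O(\theta d)$ comes from expanding the product to first order, and $O(1/d)$ comes from Lemma S1. Both are $O(\kappa)$.

Always $|S|\le1$. For $\omega=\omega_{k_*}$, (S1) gives
$$\mathbb E(1-|S|^2)=\frac1{2d^2}\sum_{t,t'}\mathbb E\big|w_te^{-i\omega t}-w_{t'}e^{-i\omega t'}\big|^2\le D(d)+(d/s)^2\le2\kappa .$$

Repeat each experiment $M=\lceil(\kappa\epsilon d)^{-2}\rceil$ times, and reserve a fixed time window for each position in the list. Apply Markov's inequality to all $O(1)$ windows. With probability at least $0.99$, in every window the average of $1-|S|^2$, evaluated at $\omega_{k_*}$, is $O(\kappa)$.

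Given the drift and the list, the outcomes are independent. By Chebyshev's inequality, with probability at least $0.99$ every observed flip frequency $\hat p_\omega$ is within $O(\kappa)(\theta d)^2$ of its conditional mean. Hence
$$\hat\theta:=\frac2d\max_\omega\sqrt{\hat p_\omega}=\theta\,(1+O(\kappa))$$
with probability at least $0.96$. The additional cost is $O(Md)=O_\rho(1/(\epsilon^2s_*))$, which is $O_\rho(T_*)$. ∎
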